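# On the Stability of Average Losses under Reciprocal Label Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), each training instance comes with a set of candidate labels. A standard generation model is the *Flipping process*, in which each wrong label joins the set independently, at a rate that depends on the true class. For non-uniform rates, the known robustness guarantees of average losses require deterministic labels, and the generic unbiased correction is exponentially large in the number $k$ of classes.

We show that this cost disappears when confusion is *reciprocal*, meaning that $j$ is added to class $y$ as often as $y$ is added to class $j$. Every reciprocal process with rates bounded away from one can be inverted with polynomial stability, without any rank, sparsity or separability assumption. This gives an efficiently computable corrected average loss that is unbiased under stochastic labels, and an estimation error bound that does not depend on $k$. Reciprocity also makes a single likelihood loss Bayes consistent when the rates are unknown and instance-dependent.

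All these conclusions can fail without reciprocity. A known process with only two rates can require $e^{\Omega(k)}$ samples, and can make linearly separable data superpolynomially hard for statistical query algorithms.

## 1 Introduction

Annotators who cannot name the class of an instance can often narrow it down to a set of candidates, called a *partial label* (PL). Wrong candidates tend to resemble the true class. Lv et al. [1] model this by the Flipping process: given the true class $y$, each other label $j$ becomes a candidate independently with probability $\eta^y_j$.

They study *average PL* (APL) losses, which average a multi-class loss over the candidates. For uniform rates, they prove robustness under every clean distribution. For class-dependent rates, their theorem assumes zero Bayes risk. This leaves out the combination that motivates their work, namely similar classes and stochastic labels.

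With unlimited data and known rates, this combination causes no difficulty, because a singleton PL reveals the true label. However, singletons can have probability $e^{-\Omega(k)}$. The question is whether the *typical*, ambiguous PLs determine the class posterior at polynomial cost.

**Reciprocity gives stability.** If the rates measure a symmetric similarity, then $\eta^y_j=\eta^j_y$. We prove that this identity suffices. Two posteriors that differ by $\varepsilon$ on some class induce PL distributions at distance at least $\varepsilon^{4+o(1)}$, however many classes there are.

**Independence alone does not.** We construct non-reciprocal processes under which disjoint groups of classes produce almost the same PLs, although the transition matrix has full rank.

**Contributions.** For rates bounded away from one, our results are as follows. Here $\mathcal F$ is a finite hypothesis class and SQ stands for statistical query.

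| Task | Every reciprocal process | Some non-reciprocal process |
|---|---|---|
| Excess risk $\varepsilon$, known rates | $\varepsilon^{-8-o(1)}\log\lvert\mathcal F\rvert$ samples | $e^{\Omega(k)}$ samples, with $\lvert\mathcal F\rvert=2$ |
| Linearly separable data, known rates | polynomial time | SQ complexity $e^{\Omega(\sqrt{k\log k})}$ |
| Unknown, instance-dependent rates | one Bayes consistent loss | Bayes label not identifiable |

The main result is Theorem 1, which gives the first two positive entries.

**Paper organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 defines the losses and generation processes. Section 5 states the results and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

**Provable PLL.** Guarantees based on the ambiguity degree [2, 3] give exact recovery for deterministic labels. Unbiased risk estimators are available for uniformly drawn sets [4], and for *proper* PLs, whose likelihood is the same under every candidate [5]. Class-dependent flipping is generally not proper. Wen et al. [6] study asymptotic consistency under label-specific flipping. To our knowledge, no earlier result gives polynomial stability for all reciprocal rates.

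**Loss correction.** A left inverse of the transition matrix turns any loss into an unbiased one [7–10]. It also lets SQ algorithms run on corrupted labels, following Kearns [11]. The cost is the norm of the inverse. We use this standard principle, and our contribution is the bound on that norm.

**Mixtures of product distributions.** Flipped PLs form a mixture of product distributions, whose conditioning is governed by Hadamard extensions [12, 13]. The bound in [13], proved under a separation assumption, is exponential in $k$. The idea of recovering moments with repeated indices from multilinear moments appears in [14, 15], where it relies on low rank and incoherence. We use symmetry instead.

**Computational lower bounds.** Diakonikolas et al. [16] prove SQ hardness for multiclass linear classification when one row of the noise matrix is a convex combination of the others. A Flipping process never has such a row. Our lower bound uses the hidden-direction method of [17], small shifts as in [16, 18], and parallel layers as in [19]. The new ingredient is a stopping construction that hides the direction using independent flips.

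## 3 Preliminaries

### 3.1 Problem Setup

Let $(x,y)$ follow an arbitrary clean distribution on $\mathcal X\times[k]$, with $k\ge2$. The learner receives i.i.d. pairs $(x,s)$ with $s\subseteq[k]$. Except in Section 5.4, $s$ is independent of $x$ given $y$, and its conditional law is denoted by $Q_y$. We write $\mathcal R(f)=\Pr(f(x)\ne y)$ for the classification risk and $\mathcal R^*$ for the Bayes risk. The standard basis vectors are $e_1,\dots,e_k$.

An *SQ learner* adaptively submits functions of an example with values in $[-1,1]$. It receives their expectations up to an adversarial error bounded by a given *tolerance*.

### 3.2 Stability

For $\psi\in\mathbb R^k$, put
$$Q_\psi=\sum_y\psi_yQ_y,\qquad \|Q_\psi\|_1=\sum_s|Q_\psi(s)|.$$
If $\psi$ is the difference of two class posteriors, then $Q_\psi$ is the difference of their PL distributions. Stability means a lower bound on $\|Q_\psi\|_1$ in terms of $\psi$.

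## 4 Methodology

### 4.1 A Family of Corrected Average Losses

Define likelihood weights and their confusion matrix by
$$h_j(s)=\frac{Q_j(s)}{\sum_lQ_l(s)},\qquad G_{yj}=\mathbb E_{s\sim Q_y}h_j(s),$$
with $h(s)=0$ when the denominator vanishes. For a multi-class loss $\ell$, the *corrected average loss* is
$$\tilde\ell(f(x),s)=\sum_{j\in s}h_j(s)\sum_l(G^{-1})_{jl}\,\ell(f(x),l).\tag{1}$$
As in an APL loss, the weights do not depend on the model being trained. For uniform rates, $h_j(s)=1/|s|$ on $s$. If moreover $\sum_l\ell(f(x),l)$ is constant, then (1) is a positive affine transformation of the APL loss.

### 4.2 Data Generation Processes

**Flipping process for noise-free PLs.** Given $y$, each label $j$ belongs to $s$ independently with probability $\eta^y_j$, where $\eta^y_y=1$. We allow $s=[k]$, as in [6].

**Definition 1.** A Flipping process is *reciprocal* if $\eta^y_j=\eta^j_y<1$ for all $j\ne y$. For $\beta\in(0,1)$, it is *$\beta$-reciprocal* if these rates are also at most $1-\beta$.

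Reciprocity does not make the matrix of rates invertible. Place four classes on a cycle, with rate $1/2$ between neighbors and $0$ between opposite classes. The posteriors $(\frac12,0,\frac12,0)$ and $(0,\frac12,0,\frac12)$ both make every label a candidate with probability $1/2$.

**Confusing and Destructing processes for noisy PLs.** These models come from [1]. In the Confusing process, $y$ is first replaced by $j$ with probability $T_{yj}$, and flipping is applied to $j$. In the Destructing process, the flipped set $s$ is replaced by its complement $\bar s$ with probability $\gamma_s$.

## 5 Theoretical Results

### 5.1 Stability for Noise-Free PLs

For $N\ge1$, write
$$K_\beta(N)=N^3\exp\!\big(c_\beta(\log\log 16N)^2\big),$$
where $c_\beta$ is a sufficiently large constant depending only on $\beta$. For fixed $\beta$, this is $N^{3+o(1)}$.

**Theorem 1.** *For every $k$, every $\beta$-reciprocal Flipping process and every nonzero $\psi\in\mathbb R^k$,*
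$$\|\psi\|_\infty\le K_\beta\!\left(\frac{\|\psi\|_1}{\|\psi\|_\infty}\right)\|Q_\psi\|_1.$$

The factor is at most $k^{3+o(1)}$, whereas singletons alone give $\beta^{-(k-1)}$.

The proof first uses reciprocity to control moments in which one label is examined several times, although a PL reports on it only once. This gives a quasi-polynomial bound. A spectral argument then either isolates a class directly or reduces the ratio $\|\psi\|_1/\|\psi\|_\infty$ to the order of its logarithm.

**Corollary 2.** *For a $\beta$-reciprocal Flipping process:*

1. *$G$ is symmetric, and $\lambda_{\min}(G)\ge(kK_\beta(k))^{-2}$.*
2. *The weights $w(s)=G^{-1}h(s)$ satisfy $\mathbb E[w(s)\mid y]=e_y$ and $\|w(s)\|_2\le(kK_\beta(k))^2$. Hence (1) is unbiased for the clean $\ell$-risk under every clean distribution.*
3. *If the rates are known and $\beta$ is fixed, every polynomial-time SQ algorithm for clean labels with inverse-polynomial tolerance can be simulated from PLs in polynomial time.*

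Part 3 applies to multiclass linear classifiers, through the SQ implementation of the rescaled perceptron ([20]; see [16, Section 1]).

### 5.2 Stability for Noisy PLs

Define a noise factor $\tau\ge1$ as follows:

- For noise-free PLs, $\tau=1$.
- For a Confusing process with invertible $T$, $\tau=\|T^{-\top}\|_{\infty\to\infty}$.
- For a Destructing process with all $\gamma_s\le\gamma<1/2$, $\tau=1/(1-2\gamma)$.

**Corollary 3.** *If the underlying Flipping process is $\beta$-reciprocal, there are weights with $\mathbb E[\tilde w(s)\mid y]=e_y$ and $\|\tilde w(s)\|_\infty\le\tau(kK_\beta(k))^2$.*

### 5.3 Estimation Error Bound

Allowing a small bias removes the dependence on $k$.

**Theorem 4.** *In the setting of Corollary 3, let $\varepsilon,\delta\in(0,1)$ and $K=\tau K_\beta(4\tau/\varepsilon)$. There are functions $w^\varepsilon_j:2^{[k]}\to[-K,K]$, depending only on the process and $\varepsilon$, with the following property. For every clean distribution and finite class $\mathcal F$, if*
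$$n\ge32K^2\varepsilon^{-2}\log(2|\mathcal F|/\delta),$$
*then with probability at least $1-\delta$, any maximizer $\hat f\in\mathcal F$ of $\sum_{i\le n}w^\varepsilon_{f(x_i)}(s_i)$ satisfies*
$$\mathcal R(\hat f)\le\min_{f\in\mathcal F}\mathcal R(f)+\varepsilon.$$

### 5.4 Unknown and Instance-Dependent Rates

Now let the rates be unknown functions of $x$. A model outputs a posterior $\hat p(x)$ and reciprocal rates $\hat\eta(x)$, which define laws $\hat Q_y(\cdot\mid x)$. It predicts $\hat f(x)\in\arg\max_y\hat p_y(x)$ and incurs the loss
$$-\log\sum_{y\in s}\hat p_y(x)\hat Q_y(s\mid x).\tag{2}$$
Let $\mathcal E$ be its expected loss minus that of the true parameters.

**Theorem 5.** *Suppose that the true rates are reciprocal at every $x$, and that $\prod_{j\ne y}(1-\eta^y_j(x))\ge\sigma>0$ for all $x$ and $y$. Then every such model satisfies*
$$\mathcal R(\hat f)-\mathcal R^*\le\frac{4k^2}{\sigma}\sqrt{2\mathcal E}.$$

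Without reciprocity, no loss has such a guarantee. The posterior $(\frac23,\frac13)$ with $\eta^1_2=\frac12$ and $\eta^2_1=0$ makes $\{1\}$, $\{2\}$ and $\{1,2\}$ equally likely. So does its mirror image, which has the other Bayes label.

### 5.5 Failure without Reciprocity

In both results below, the learner knows the process.

**Theorem 6.** *Let $0<\eta<1$ and $2\le L\le k$. There are a Flipping process with rates in $\{0,\eta\}$ and $L$ clean distributions on a single input such that every learner using $n$ PLs has, on one of them,*
$$\mathbb E\,\mathcal R(\hat f)-\mathcal R^*\ge\eta\Big(1-\frac1L-n(1-\eta)^{\lfloor k/L\rfloor}\Big).$$
*Conversely, whenever all rates are at most $\eta$, the vote $\arg\max_j\Pr(j\in s\mid x)$ has excess risk at most $\eta$.*

Thus improving the worst-case guarantee of plain voting by any constant takes exponentially many samples. For deterministic labels, polynomially many samples suffice to learn linear classifiers [3], but a computational obstacle remains.

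**Theorem 7.** *Let $0\le\eta_0<\eta_1\le1/2$, possibly depending on $k$, and put $\Delta=\eta_1-\eta_0$. For large $k$, there are a Flipping process with rates in $\{\eta_0,\eta_1\}$ and a family of linearly separable clean distributions on $\mathbb R^k\times[k]$ with the following property. Every SQ learner making at most $S$ queries of tolerance $1/S$ has expected accuracy $o(1)$ on some member of the family. For an absolute constant $c>0$:*

1. *If $\Delta k/\log k\to\infty$, one can take $S=\exp(c\sqrt{\Delta k\log k})$, with margin $\exp(-O(\sqrt{k\log k}))$.*
2. *If $\Delta$ is constant, one can take $S=k^{c\log k/\log\log k}$, with margin $k^{-O(1)}$.*

**Remarks.**

- Changing uniform rates by $\omega(\log k/k)$ can cause superpolynomial SQ hardness. Reciprocal changes of constant size cannot.
- Theorem 1 tolerates differences in label popularity. Suppose $1-\eta^y_j=a_jC_{yj}$, with $C$ symmetric, $a_j\in[\beta,1]$ and rates at most $1-\beta$. Adding each label $j$ with probability $1-\beta/a_j$ produces a $\beta^2$-reciprocal process and cannot increase $\|Q_\psi\|_1$.
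- Theorem 1 also holds, with a larger $c_\beta$, if the outcome $s=[k]$ is resampled as in [1]. Resampling changes $Q_\psi$ by at most $2k(1-\beta)^{k-1}\|\psi\|_\infty$ in $\ell_1$, which is negligible for large $k$. Singletons handle bounded $k$.

## 6 Conclusion

Under reciprocal confusion, corrected averaging handles class-dependent flipping and stochastic labels at polynomial cost. Under arbitrary confusion, the sample cost can be exponential for every method.

Our polynomial bounds use known rates, and their exponents have not been optimized. Theorem 5 needs no knowledge of the rates, but its factor $1/\sigma$ can be exponential in the expected number of candidates. Whether unknown reciprocal rates also admit a polynomial bound remains open.

## Appendix

### A. Proof of Theorem 1

Put $z_j=\mathbb 1[j\notin s]$ and $B_{yj}=1-\eta^y_j$. Under $Q_y$, the $z_j$ are independent with means $B_{yj}$. The matrix $B$ is symmetric, its diagonal is zero, and its other entries lie in $[\beta,1]$.

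For a multi-index $\mu\in\mathbb N^k$ and $\phi\in\mathbb R^k$, define, with $0^0=1$,
$$b^\mu(y)=\prod_jB_{yj}^{\mu_j},\qquad M_\phi(\mu)=\sum_y\phi_yb^\mu(y),\qquad W_\phi(\mu)=\prod_{j\in\operatorname{supp}\mu}|\phi_j|^{\mu_j-1}.$$
Let $|\mu|=\sum_j\mu_j$, and let $r(\mu)=|\mu|-|\operatorname{supp}\mu|$ count the repetitions in $\mu$. If $r(\mu)=0$, independence gives $b^\mu(y)=\mathbb E_{Q_y}\prod_jz_j^{\mu_j}$, and so $|M_\phi(\mu)|\le\|Q_\phi\|_1$.

**Lemma 8.** *Let $N\ge1$ and $\|\phi\|_1\le N$, and let $D$ be a positive integer. Suppose that $|M_\phi(\mu)|\le\epsilon$ whenever $|\mu|\le D$ and $r(\mu)=0$. Put $C=2N\beta^{-D}$.*

1. *For all $|\mu|\le D$, we have $W_\phi(\mu)|M_\phi(\mu)|\le C^{r(\mu)}\epsilon$.*
2. *If $\phi_i=1$ for some $i$ and $D\ge\beta^{-1}\log 2N$, then $\epsilon\ge\frac12(2C)^{-D}$.*

*Proof.* We prove part 1 by induction on $r=r(\mu)$. The case $r=0$ is the hypothesis. For $r\ge1$, choose $j$ with $\mu_j\ge2$. Let $J=\operatorname{supp}\mu$ and $\mu'=\mu-e_j$, and let $\nu$ be the indicator vector of $J\setminus\{j\}$. Since $B_{yl}=B_{ly}$,
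$$\sum_l\phi_l\,b^\nu(l)\,M_\phi(\mu'+e_l)=\sum_y\phi_y\,b^{\mu'}(y)\,M_\phi(\nu+e_y).\tag{3}$$
Indeed, both sides equal $\sum_{l,y}\phi_l\phi_yb^\nu(l)B_{yl}b^{\mu'}(y)$.

On the left, the terms with $l\in J\setminus\{j\}$ vanish because $B_{ll}=0$. The term $l=j$ is $\phi_jb^\nu(j)M_\phi(\mu)$, and $b^\nu(j)\ge\beta^D$. On the right, the terms with $y\in J$ vanish, and the remaining multi-indices have no repetitions. Therefore
$$\beta^D|\phi_j||M_\phi(\mu)|\le N\max_{l\notin J}|M_\phi(\mu'+e_l)|+N\epsilon,$$
where an empty maximum is zero.

For $l\notin J$, the multi-index $\mu'+e_l$ has degree $|\mu|$, has $r-1$ repetitions, and satisfies $W_\phi(\mu'+e_l)=W_\phi(\mu')$. Also $W_\phi(\mu)=|\phi_j|W_\phi(\mu')$ and $W_\phi(\mu')\le N^{r-1}$. Multiplying by $W_\phi(\mu')$ and using the induction hypothesis gives
$$\beta^DW_\phi(\mu)|M_\phi(\mu)|\le NC^{r-1}\epsilon+N^r\epsilon\le2NC^{r-1}\epsilon.$$
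This proves part 1.

For part 2, part 1 gives $|M_\phi(ae_i)|\le C^D\epsilon$ for $0\le a\le D$. By the binomial theorem,
$$\tfrac12\le1-N(1-\beta)^D\le\sum_y\phi_y(1-B_{yi})^D\le(2C)^D\epsilon.\qquad\square$$

To prove the theorem, rescale $\psi$ so that $\psi_i=\|\psi\|_\infty=1$ for some $i$. Put
$$N=\|\psi\|_1,\quad\epsilon=\|Q_\psi\|_1,\quad\omega_y=|\psi_y|,\quad\lambda=\beta/8,\quad N'=8\beta^{-2}\log4N.$$
Let $A$ be the symmetric matrix with entries $A_{yj}=\sqrt{\omega_y\omega_j}\,B_{yj}$. Let $u$ be the orthogonal projection of $e_i$ onto the span of the eigenvectors of $A$ whose eigenvalues exceed $\lambda$ in absolute value. Set $\rho=u_i=\|u\|_2^2$.

**Case 1: $\rho\le1/N'$.** We isolate class $i$ by a threshold test. Let $X=\sum_j\sqrt{\omega_j}\,u_jz_j$, and let $m_y$ be its mean under $Q_y$. Since $\omega_i=1$,
$$\sum_y\omega_y(B_{yi}-m_y)^2=\|A(e_i-u)\|_2^2\le\lambda^2.$$
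Call $y$ *bad* if $|B_{yi}-m_y|>\beta/4$. The bad classes have total $\omega$-weight at most $1/4$, so $i$ is not bad. Thus $m_i\le\beta/4$, while $m_y\ge3\beta/4$ for every other class that is not bad.

The squared coefficients of $X$ sum to at most $\rho$. By Hoeffding's inequality, a deviation of $\beta/4$ in a given direction has probability at most $e^{-\beta^2N'/8}=1/(4N)$. Hence
$$\epsilon\ge Q_\psi(X<\beta/2)\ge1-\frac{N}{4N}-\frac14=\frac12.$$

**Case 2: $\rho>1/N'$.** We replace $\psi$ by a vector of small $\ell_1$ norm. Write $u=A^2v$ with $\|v\|_2\le\sqrt\rho/\lambda^2$, and define
$$c_j=\sum_lB_{jl}\sqrt{\omega_l}\,v_l,\qquad g(y)=\sum_jB_{yj}\,\omega_jc_j.$$
Then $u_y=\sqrt{\omega_y}\,g(y)$, and $|c_j|\le\sqrt{N\rho}/\lambda^2$ by Cauchy–Schwarz. In particular, $g(i)=\rho$ and $\sum_y\omega_yg(y)^2=\rho$. So the vector $\phi_y=\psi_yg(y)^2/\rho^2$ satisfies
$$\phi_i=1,\qquad\|\phi\|_1=1/\rho<N'.$$

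Let $D=\lceil\beta^{-1}\log2N'\rceil$, and take $\mu$ with $|\mu|\le D$ and $r(\mu)=0$. Expanding $g^2$ gives
$$|M_\phi(\mu)|\le\frac{NN'}{\lambda^4}\sum_{j,l}\omega_j\omega_l\,|M_\psi(\mu+e_j+e_l)|.\tag{4}$$
Call $j$ repeated if $j\in\operatorname{supp}\mu$, and call $l$ repeated if $l\in\operatorname{supp}(\mu+e_j)$. The $\omega$-factors of the repeated indices multiply to exactly $W_\psi(\mu+e_j+e_l)$.

Apply Lemma 8(1) to $\psi$ with degree $D+2$, and put $C_0=2N\beta^{-D-2}$. Each summand in (4) is at most $\epsilon$ times a factor $C_0$ for each repeated index and the $\omega$-factor of each other index. Each index has at most $D+1$ repeated values, so
$$|M_\phi(\mu)|\le NN'\lambda^{-4}\big(N+(D+1)C_0\big)^2\epsilon.$$
Lemma 8(2), applied to $\phi$ with $N'$ in place of $N$, now yields
$$1\le2(4N'\beta^{-D})^D\,N'\lambda^{-4}\big(1+2(D+1)\beta^{-D-2}\big)^2N^3\epsilon.$$
Both $D$ and $\log N'$ are $O_\beta(\log\log16N)$. The right side is therefore at most $K_\beta(N)\epsilon$. $\square$

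### B. Proofs of Corollaries 2 and 3 and Theorem 4

**Corollary 2.** We have $G_{yj}=\sum_sQ_y(s)Q_j(s)/\sum_lQ_l(s)$, which is symmetric. By Cauchy–Schwarz and Theorem 1,
$$\psi^\top G\psi=\sum_s\frac{Q_\psi(s)^2}{\sum_lQ_l(s)}\ge\frac{\|Q_\psi\|_1^2}{k}\ge\frac{\|\psi\|_2^2}{k^2K_\beta(k)^2}.$$
Part 2 follows from $\mathbb E[h(s)\mid y]=Ge_y$ and $\|h(s)\|_2\le1$.

For part 3, a clean query $q$ has expectation $\mathbb E\sum_jw_j(s)q(x,j)$. The integrand is polynomially bounded, so polynomially many PLs estimate it to the required tolerance. Each entry of $G$ is the mean of an efficiently computable $[0,1]$-valued function under a law that the learner can sample. Monte Carlo estimation gives $G$ to any inverse-polynomial accuracy with high probability. By part 1, it gives $G^{-1}$ to such accuracy as well. $\square$

**Corollary 3.** For the Confusing process, $\mathbb E[w(s)\mid y]=T^\top e_y$, so take $\tilde w=T^{-\top}w$. For the Destructing process, apply the binary correction of [9] to each complementary pair:
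$$\tilde w(s)=\frac{(1-\gamma_{\bar s})w(s)-\gamma_sw(\bar s)}{1-\gamma_s-\gamma_{\bar s}}.$$
Then $(1-\gamma_s)\tilde w(s)+\gamma_s\tilde w(\bar s)=w(s)$. Each map increases the supremum norm by a factor of at most $\tau$. $\square$

**Theorem 4.** Let $a=\varepsilon/(4\tau)$. For the underlying Flipping process and all $\psi$ and $j$,
$$|\psi_j|\le K_\beta(1/a)\|Q_\psi\|_1+a\|\psi\|_1.$$
This is immediate if $\|\psi\|_\infty\le a\|\psi\|_1$, and follows from Theorem 1 otherwise.

Apply the Hahn–Banach theorem to the functional $(Q_\psi,\psi)\mapsto\psi_j$. It gives a function $w_j$ and a vector $b_j$, with $\|w_j\|_\infty\le K_\beta(1/a)$ and $\|b_j\|_\infty\le a$, such that
$$\psi_j=\langle w_j,Q_\psi\rangle+\langle b_j,\psi\rangle\quad\text{for all }\psi.$$
Taking $\psi=e_y$ shows that $w_j(s)$ estimates $\mathbb 1[y=j]$ with bias at most $a$. The maps from Corollary 3 then give weights $w^\varepsilon_j$ bounded by $K$, with bias at most $\varepsilon/4$.

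Thus $\mathbb E\,w^\varepsilon_{f(x)}(s)$ is within $\varepsilon/4$ of $1-\mathcal R(f)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical mean is within a further $\varepsilon/4$. Comparing $\hat f$ with a best member of $\mathcal F$ proves the claim. $\square$

### C. Proof of Theorem 5

Fix $x$. Let $p$ be the true posterior, and let $P$ and $\hat P$ be the true and modeled PL laws. Write $P_i=P(\{i\})$ and $P_{ij}=P(\{i,j\})$. By independence and reciprocity,
$$P_i=p_i\prod_{j\ne i}(1-\eta^i_j),\qquad P_{ij}=(P_i+P_j)\frac{\eta^i_j}{1-\eta^i_j}.$$
Hence, whenever $P_i>0$,
$$p_i=P_i\prod_{j\ne i}\frac{P_i+P_j+P_{ij}}{P_i+P_j}.\tag{5}$$
The same identity holds for the model.

Put $\epsilon=\|P-\hat P\|_1$. If $P_i\le\epsilon$, then $p_i\le\epsilon/\sigma$. Otherwise let $a=\epsilon/P_i<1$. On passing to $\hat P$, the leading factor and each numerator and denominator in (5) change by a relative amount of at most $a$. So
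$$\hat p_i\ge p_i(1-a)^k(1+a)^{-(k-1)}\ge p_i(1-2ka).$$
In both cases $p_i-\hat p_i\le2k\epsilon/\sigma$. The conditional excess risk is therefore at most
$$\|p-\hat p\|_1=2\sum_i(p_i-\hat p_i)_+\le4k^2\epsilon/\sigma.$$
Since $\mathcal E=\mathbb E_x\mathrm{KL}(P\,\|\,\hat P)$, the inequalities of Pinsker and Jensen finish the proof. $\square$

### D. Proof of Theorem 6

Take $L$ disjoint ordered blocks of $m=\lfloor k/L\rfloor$ labels. Set $\eta^y_j=0$ if $j$ precedes $y$ in the same block, and set all other rates to $\eta$. Let $P_0$ be the law that includes every label independently with probability $\eta$. For $y$ in a block, $Q_y$ is $P_0$ conditioned on $y$ being the first candidate in that block.

Put $a=(1-\eta)^m$. The $b$-th clean distribution gives the $j$-th label of block $b$ probability $\eta(1-\eta)^{j-1}/(1-a)$. Its PL law is $P_0$ conditioned on meeting block $b$, which has total variation distance $a$ from $P_0$.

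Under $P_0^{\otimes n}$, some block contains the learner's prediction with probability at most $1/L$. Under the corresponding clean distribution, this probability is at most $1/L+na$. A prediction outside the block is never correct, while the Bayes accuracy is at least $\eta$. This proves the lower bound.

The converse follows from $p_j(x)\le\Pr(j\in s\mid x)\le p_j(x)+\eta$. $\square$

### E. Proof of Theorem 7

We use integers $L,m,t$ and a spacing $\zeta$, chosen as follows.

| | $L$ | $m$ | $t$ | $\zeta$ |
|---|---|---|---|---|
| Part 1 | $\lfloor\sqrt{\Delta k/\log k}\rfloor$ | $\lfloor k/L\rfloor$ | $1$ | $k^{-L/16}$ |
| Part 2 | $\lfloor\log k/\log\log k\rfloor$ | $\lceil\log^2k\rceil$ | $\lfloor\log k/\log(Lm)\rfloor$ | $k^{-3}$ |

Put $\alpha=\Delta/(1-\eta_0)$ and $\kappa=k\zeta e^{5L}$. In both parts, $L\to\infty$, $L=o(\sqrt k)$ and $(Lm)^t\le k$. For large $k$, we also have $k\kappa\le1/2$ and
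$$e^{-\alpha m}+(k\kappa)^t+(k/\zeta)(L/k)^{L/4}\le k^{-\Omega(L)}.\tag{6}$$
Factors $e^{O(L)}$ can be absorbed into the right side. It suffices to prove the theorem with $S=k^{c'L}$ for an absolute constant $c'>0$.

**Step 1: quadrature.** Let $Z$ be standard normal, and let $H_a$ be the orthonormal Hermite polynomials. Norms of functions are Gaussian $L^2$ norms. Let $\xi_1,\dots,\xi_L$ be the zeros of $H_L$, with Lagrange polynomials $\Lambda_i$ and quadrature weights $\lambda_i=\mathbb E\Lambda_i(Z)$. We use the following standard facts [21, 22]. The quadrature is exact up to degree $2L-1$, and
$$|\xi_i|\le2\sqrt{L-1},\qquad\lambda_i^{-1}=\sum_{a<L}H_a(\xi_i)^2,\qquad|H_a(\theta)|\le e^{\theta^2/4}.$$
Consequently $\lambda_i\ge e^{-3L}$. Also $\max_i\lambda_i\to0$, since the quadrature measures converge weakly to the normal law.

A polynomial $P$ of degree less than $L$ satisfies $\|P'\|\le\sqrt L\|P\|$ and $|P(\xi_j)|\le e^{3L/2}\|P\|$. Since $\|\Lambda_i\|\le1$, Taylor expansion gives $\|\Lambda_i(\cdot+u)-\Lambda_i\|\le2|u|\sqrt L$ for $|u|\le2k\zeta$. For such $u$ and large $L$, it follows that
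$$\big|\Lambda_i(\xi_j+u)-\mathbb 1[i=j]\big|\le\tfrac15\kappa e^{-3L},\qquad\big|\mathbb E\Lambda_i(Z+u)-\lambda_i\big|\le\tfrac15\kappa e^{-3L}.\tag{7}$$
In particular, distinct zeros are more than $2k\zeta$ apart.

Write $\mathbf H(\theta)=(H_1(\theta),\dots,H_{L-1}(\theta))$. For $|\theta|\le2\sqrt L$, its Euclidean norm is at most $M=\sqrt Le^L$.

**Step 2: a forest of classes.** Generation 1 consists of $L$ directed paths of $m$ nodes, with types $1,\dots,L$. To every non-final node of a path in generation $g<t$, attach the heads of $L$ new such paths, one of each type. These form generation $g+1$. The forest has at most $(Lm)^t\le k$ nodes, which we identify with classes. Any remaining classes get probability zero.

Give each node an offset in $\{0,\zeta,\dots,(k-1)\zeta\}$. The roots share offset $0$, the $L$ heads attached to one node share an offset, and offsets are otherwise distinct. A node $y$ on a path of type $i$ has position $\theta_y=\xi_i+\text{offset}(y)$. The positions lie in $[-2\sqrt L,2\sqrt L]$ and are at least $\zeta$ apart.

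Each node $y$ has a weight $a_y$, which is constant along each path. The first-generation path of type $i$ has weight $\lambda_i$. Suppose that $y$ has successor $y'$ on its path, and that its attached heads have offset $u$. The attached path of type $i$ gets weight
$$a_y\big[\kappa\,\mathbb E\Lambda_i(Z-u)+\Lambda_i(\theta_y-u)-\Lambda_i(\theta_{y'}-u)\big].\tag{8}$$
These weights are positive by (7), and they sum to $\kappa a_y$. So the paths of generation $g$ have total weight at most $(m\kappa)^{g-1}$, and all paths have total weight at most $2$.

Define the residual
$$r_y=a_y\mathbf H(\theta_y)-\sum_{j\text{ child of }y}a_j\mathbf H(\theta_j).$$
Lagrange interpolation at the points $\xi_i+u$, together with $\mathbb E\mathbf H(Z)=0$, shows that $r_y=0$ whenever paths are attached to $y$. For a non-final node of generation $t$, the same identity with $u=0$ gives $\|r_y\|\le\kappa a_yM$. For a final node, $\|r_y\|\le a_yM$.

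**Step 3: the process.** Set $\eta^y_j=\eta_0$ if $j$ is a proper ancestor of $y$, and set all other rates to $\eta_1$.

To analyze this process, mark each label independently with probability $\alpha$. Let $s$ contain the marked labels, and each unmarked label independently with probability $\eta_0$. Let $E_y$ be the event that $y$ is marked and none of its proper ancestors is. Since $\alpha+(1-\alpha)\eta_0=\eta_1$, the law of $s$ given $E_y$ is $Q_y$.

Take the class prior $\pi_y\propto a_y\Pr(E_y)$. Generation 1 contributes $1-(1-\alpha)^m\ge1/2$ to the normalizing constant. Hence $\max_y\pi_y\le2\max_ya_y=o(1)$.

Let $U_y$ be the event that $y$ and all its ancestors are unmarked. Then $\mathbb 1_{E_y}=\mathbb 1_{U_{\text{parent}(y)}}-\mathbb 1_{U_y}$, where the first term is $1$ for a root. The roots satisfy $\sum_i\lambda_i\mathbf H(\xi_i)=0$, so telescoping gives
$$V:=\sum_y\mathbb 1_{E_y}a_y\mathbf H(\theta_y)=-\sum_y\mathbb 1_{U_y}r_y.$$
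A final node has $\Pr(U_y)\le e^{-\alpha m}$. Therefore
$$\sum_s\Big\|\sum_y\pi_yQ_y(s)\mathbf H(\theta_y)\Big\|\le2\,\mathbb E\|V\|\le2M\big(2e^{-\alpha m}+(m\kappa)^t\big)\le k^{-\Omega(L)}.\tag{9}$$

**Step 4: the features.** Put $\sigma=\zeta/(8k)$ and $\rho=\sqrt{1-\sigma^2}$. For a unit vector $v\in\mathbb R^k$, draw $y\sim\pi$ and
$$x=(\rho\theta_y+\sigma Z)v+x_\perp,$$
where $x_\perp$ is standard normal on $v^\perp$. The clean distribution is this law conditioned on $|Z|\le k$ and $\|x_\perp\|\le2k$.

The centers $\rho\theta_y$ are at least $\zeta/2$ apart, and $\langle v,x\rangle$ is within $\zeta/8$ of its own center. So the affine scores $\rho\theta_j\langle v,x\rangle-\rho^2\theta_j^2/2$ classify perfectly, with gap at least $\zeta^2/16$. Unused classes get the constant score $-1$. The inputs and coefficients have norm $O(k)$, which gives the stated margins. The conditioning changes probabilities by $e^{-\Omega(k^2)}$, so we omit it below.

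**Step 5: one query.** Let $\mathcal D_v$ be the law of $(x,s)$. Let $\mathcal D_0$ be the product of $N(0,I)$ and $\sum_y\pi_yQ_y$, which does not depend on $v$. By Mehler's formula, the density of $x$ given $y$, relative to $N(0,I)$, is
$$\sum_{a\ge0}\rho^aH_a(\theta_y)H_a(\langle v,x\rangle).$$
Fix a query $q$. The term $a=0$ contributes $\mathbb E_{\mathcal D_0}q$. By Cauchy–Schwarz and Bessel's inequality, the terms $1\le a<L$ contribute at most (9) in absolute value.

Let $g_{y,v}$ be the sum of the remaining terms. Its squared norm is at most $e^{2L}/\sigma^2$. By Hermite orthogonality, for unit vectors $v$ and $v'$,
$$|\langle g_{y,v},g_{y,v'}\rangle|\le e^{2L}\sigma^{-2}|\langle v,v'\rangle|^L.$$
For independent uniform unit vectors, $\mathbb E\langle v,v'\rangle^{2L}\le(2L-1)!!/k^L\le(L/k)^L$. So the operator $\mathbb E_v[g_{y,v}\otimes g_{y,v}]$ has Hilbert–Schmidt norm at most $e^{2L}\sigma^{-2}(L/k)^{L/2}$. Applying this to $q_y(x)=\sum_sQ_y(s)q(x,s)$, which has norm at most one, gives
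$$\mathbb E_v|\langle q_y,g_{y,v}\rangle|\le e^L\sigma^{-1}(L/k)^{L/4}.$$
Averaging over $y$ and using (6), we obtain an absolute constant $c_0>0$ such that
$$\mathbb E_v\big|\mathbb E_{\mathcal D_v}q-\mathbb E_{\mathcal D_0}q\big|\le k^{-c_0L}.$$

**Step 6: adaptive learners.** Take $S=k^{c_0L/3}$. Fix the learner's random seed and answer its queries using $\mathcal D_0$. The queries and the output $f$ are then independent of $v$. By Markov's inequality and a union bound, all answers are valid for $\mathcal D_v$, except on a set of directions of measure at most $S^2k^{-c_0L}=o(1)$.

After averaging over $v$, the law of $x$ given $y$ is rotation invariant, with squared radius distributed as $(\rho\theta_y+\sigma Z)^2+\chi^2_{k-1}$. The $\chi^2_{k-1}$ density is unimodal with maximum $O(k^{-1/2})$. Hence all these laws are within total variation distance $O(L/\sqrt k)$ of one common law. The accuracy of $f$, averaged over $v$, is therefore at most
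$$\max_y\pi_y+O(L/\sqrt k)=o(1).$$
Averaging over the seed gives a direction $v$ on which the learner has expected accuracy $o(1)$. $\square$

## References

[1] J. Lv, B. Liu, L. Feng, N. Xu, M. Xu, B. An, G. Niu, X. Geng, M. Sugiyama. On the robustness of average losses for partial-label learning. arXiv:2106.06152.

[2] T. Cour, B. Sapp, B. Taskar. Learning from partial labels. *JMLR*, 2011.

[3] L. Liu, T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

[4] L. Feng et al. Provably consistent partial-label learning. *NeurIPS*, 2020.

[5] Z. Wu, J. Lv, M. Sugiyama. Learning with proper partial labels. *Neural Computation*, 2023.

[6] H. Wen et al. Leveraged weighted loss for partial label learning. *ICML*, 2021.

[7] J. Cid-Sueiro. Proper losses for learning from partial labels. *NeurIPS*, 2012.

[8] B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.

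[9] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[10] G. Patrini et al. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[12] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[13] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.

[14] P. Jain, S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. *COLT*, 2014.

[15] T. Schramm, B. Weitz. Symmetric tensor completion from multilinear entries and learning product mixtures over the hypercube. arXiv:1506.03137.

[16] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

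[17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[18] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

[19] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

[20] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *STOC*, 2004.

[21] G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

[22] J. Indritz. An inequality for Hermite polynomials. *Proc. AMS*, 1961.
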